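# Adaptive Sampling Cannot Make Everyone a Pessimist: A Square-Root Law for the Hot Stove Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** When good experiences lead to larger samples, most learners come to underestimate an alternative. We ask how large this majority can be when each period's sample size lies between $l$ and $h$. For every symmetric payoff distribution, every number of periods and every sampling policy, a fraction at least $(1-o(1))\sqrt{l/h}$ of learners do not underestimate, where the error vanishes uniformly as $h/l\to\infty$. No moment condition is needed, and the constant 1 is best possible for every nondegenerate symmetric distribution. For symmetric stable payoffs, and for Bayesian learners with normal noise and a symmetric prior, the sharp upper bound on the majority is $\sqrt h/(\sqrt h+\sqrt l)$. With other symmetric noise, almost all Bayesians can become pessimists, or almost all optimists, under the same policy.

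## 1. Introduction

Learners return to alternatives that have served them well. Favorable errors are therefore tested more often than unfavorable ones, an asymmetry known as the hot stove effect (Denrell & March, 2001). Denrell (2024) showed that the effect survives when a poor impression merely reduces the next sample size. In his two-period model, with symmetric unimodal payoffs, more than half of all learners end with an average below the true mean. With normal payoffs and a normal prior, more than half of all Bayesians end below the prior mean.

These theorems give the direction of the effect. They leave open how much larger the majority could become with more periods, a better chosen policy or another payoff distribution.

Earlier work in stochastic control settles this for averages of normal payoffs. To maximize the chance that a Brownian motion ends below zero, one should use the largest variance above zero and the smallest below (McNamara, 1983). The resulting process is the oscillating Brownian motion of Keilson and Wellner (1978). Central limit theorems give related results for controlled sums (Peng & Zhou, 2020; Chen, Epstein & Zhang, 2023) and oscillating random walks (Peigné & Vo, 2023). Those theorems require finite variances and a number of periods tending to infinity.

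In this paper, I prove a lower bound on the size of the minority that holds for all symmetric distributions and all horizons. It is sharp as the ratio of the largest to the smallest sample size grows, and a simple threshold policy attains it for each distribution. For symmetric stable distributions I obtain the exact bound at every ratio. The proofs use the fluctuation theory of random walks in place of a normal approximation.

I then turn to Bayesian learners. The exact bound holds for every symmetric prior if the noise is normal. If the noise is only assumed to be symmetric, nothing can be said about either the size or the direction of the majority.

## 2. Illustration

Payoffs are drawn independently from a distribution symmetric around $u$. There are $T$ periods. At the start of each, the learner chooses a sample size between $l$ and $h$, where $1\le l<h$ are integers. A *policy* is any rule for making these choices. It may use all past payoffs, independent randomization, and knowledge of $T$ and of the payoff distribution. Let $\bar x_t$ be the average of all payoffs seen in periods $1,\dots,t$, and put

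$$\epsilon=\sqrt{l/h},\qquad p=\frac1{1+\epsilon}=\frac{\sqrt h}{\sqrt h+\sqrt l}.$$

The *threshold policy* takes a fixed number $k\in[l,h]$ of payoffs in period one. Afterwards it takes $h$ if the current average exceeds $u$, and $l$ otherwise.

Denrell's example has normal payoffs, $k=2$, $l=1$ and $h=10$. About 58.5% of learners underestimate after two periods. If they continue, the long-run proportion is $p\approx76\%$, and no policy gives more at any horizon. We shall see that both statements also hold for Cauchy payoffs, whose averages do not even converge.

## 3. Intuition

The total sample size lies between $lT$ and $hT$. If the running average stays above $u$ throughout this range, no policy can produce an underestimate. By Sparre Andersen's theorem, a symmetric continuous random walk stays positive for $n$ steps with probability about $1/\sqrt{\pi n}$, whatever its distribution. This suggests a minority of order $\sqrt{lT/hT}=\epsilon$.

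That argument cannot give the right constant, because it applies equally to a learner who foresees the payoffs. For normal payoffs the probability of the event just described tends to $(\arcsin\epsilon)/\pi$. The missing factor $\pi$ comes from having to choose a sample size before seeing the sample.

To recover it, we track the number $m$ of payoffs that the learner is still obliged to draw. At most $hm/l$ remain, so a positive run of that length settles the outcome. We construct a score that approximates the chance of such a run, in units of $\epsilon$. The score starts at 1, and no choice of sample size lowers its expectation. The main work is to show that this expectation is not carried by rare, enormous payoffs, for which the approximation fails.

## 4. General Theorems about the Size of the Majority

**Theorem 1:** There is an absolute constant $C$ such that, for every symmetric payoff distribution, all $l<h$, every $T$ and every policy,

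$$\text{i) }\ P(\bar x_T\ge u)\ge\frac14\sqrt{\frac lh},\qquad\quad \text{ii) }\ P(\bar x_T\ge u)\ge\sqrt{\frac lh}\,\Big(1-C\Big(\frac lh\Big)^{1/11}\Big).$$

**Proof:** In the Appendix.

The leading term in ii) cannot be improved for any nondegenerate distribution.

**Theorem 2:** For every symmetric payoff distribution other than a point mass, the threshold policy gives

$$\lim_{T\to\infty}\frac1T\sum_{t=1}^TP(\bar x_t<u)=p.$$

**Proof:** In the Appendix.

Thus, for each such distribution, the infimum of $P(\bar x_T\ge u)$ over horizons and policies lies between $\epsilon(1-C\epsilon^{2/11})$ and $\epsilon/(1+\epsilon)$. For stable distributions it equals the upper end. The normal case of the next theorem follows from McNamara (1983).

**Theorem 3:** If payoffs are symmetric stable with index $\alpha\in(0,2]$, then $P(\bar x_T<u)\le p$ for every $T$ and every policy.

**Proof:** In the Appendix.

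This exact bound does not extend to all symmetric distributions. Let a payoff be a fair sign $\pm1$ plus independent normal noise with mean zero and small variance. Take $T=2$, $l=3$ and $h=4$. Draw three payoffs first. Draw three more if their sum is below its nearest integer, and four more otherwise.

Now let the noise variance tend to zero. The two cases are equally likely. Seven payoffs have a negative sum with probability $1/2$. With six, the signs have a negative sum with probability $11/32$ and cancel with probability $5/16$. If they cancel, the total noise is negative with probability $3/4$, because its first half is negative. Hence

$$P(\bar x_2<0)\to\frac12\cdot\frac12+\frac12\Big(\frac{11}{32}+\frac5{16}\cdot\frac34\Big)=\frac{69}{128}>0.539,$$

whereas $p<0.536$.

I have not determined the exact worst case over all symmetric distributions for fixed $l$ and $h$, or whether Theorem 3 holds for all symmetric unimodal ones. The constant $C$ from the proof is large, and the exponent $1/11$ is not optimized.

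## 5. Other Learning Models

The square root depends on giving all payoffs equal weight. Suppose payoffs are normal and the belief after $n$ payoffs is $z_n=(1-w)z_{n-1}+wx_n$, with $z_0=u$ and $0<w<1$. Apply the threshold policy to this belief. For fixed $l$ and $h$, the long-run fraction of periods ending in underestimation is

$$\frac h{h+l}+O(\sqrt w).\tag{1}$$

The Appendix gives a short derivation. As in Denrell (2005), each belief is weighted by the inverse of its sampling rate. The minority can now be as small as about $l/h$, so Theorem 1 does not extend to learners who favor recent payoffs.

## 6. Bayesian Learners

Now let each payoff be $u$ plus independent noise, where $u$ is drawn from a prior symmetric around its mean $\mu$. Let $b_t$ be the posterior mean after period $t$. The threshold policy takes $h$ payoffs after a belief above $\mu$, and $l$ otherwise.

**Theorem 4:** If the noise is normal with mean zero, then $P(b_T<\mu)\le p$ for every symmetric prior, every $T$ and every policy. For each such prior other than a point mass, the threshold policy comes arbitrarily close to $p$ for suitable $T$ and large enough noise variance.

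**Proof:** In the Appendix.

Denrell's Theorem 5 says that the proportion exceeds one half after two periods when both prior and noise are normal. Neither that result nor Theorem 4 follows from symmetry alone.

**Theorem 5:** Fix $k$, $l<h$ and $\eta>0$. There are a symmetric prior and a symmetric noise distribution, both with finite support, for which the threshold policy gives $P(b_2<\mu)>1-\eta$. There is another such pair for which it gives $P(b_2>\mu)>1-\eta$.

**Proof:** In the Appendix.

## 7. Implications for Sampling Explanations

A sampling explanation of pessimism can be checked against observed sample sizes. Suppose that learners average normal or other symmetric stable payoffs, and that 90% of them underestimate. Adaptive sampling can account for this only if sample sizes differ by a factor of at least 81. Theorem 1 shows that for very large majorities the same requirement holds, to leading order, for every symmetric distribution. Where sample sizes vary less, some other factor is needed, such as skewed payoffs or extra weight on recent experience.

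## Appendix

Except in the Bayesian proofs, we take $u=0$. Write $X_1,X_2,\dots$ for the infinite sequence of payoffs, $X$ for an independent copy, and $S_n=X_1+\dots+X_n$. Let $N_t$ be the number of payoffs drawn by the end of period $t$, with $N_0=0$ and $N=N_T$.

**Proof of Theorem 1:** We may assume that the distribution is continuous. Otherwise, add independent noise uniform on $[-\delta,\delta]$ to each payoff and let the policy use the original payoffs. The proof needs only that each payoff is independent of the preceding history. It therefore bounds $P(S_N\ge-hT\delta)$ from below, and we let $\delta\to0$.

We use the following classical facts (Feller, 1971, Chapter XII). Call $n$ a *ladder time* if $S_n>S_i$ for all $i<n$, and call $S_n$ its height. Time 0 counts as a ladder time. Let $H$ be the height at the first positive ladder time, and let $\mathcal L_n=\{S_1>0,\dots,S_n>0\}$. Then

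$$P(n\text{ is a ladder time},\,S_n\in dx)=P(\mathcal L_n,\,S_n\in dx),\qquad P(\mathcal L_n)=a_n:=\binom{2n}n4^{-n}.$$

The maximum of $S_0,\dots,S_n$ occurs at $j$ with probability $a_ja_{n-j}$. The numbers $a_n$ decrease, with $a_{n-1}\le2a_n$ and $\sum_{j<n}a_j=2na_n$. For $n\ge1$, the sequence $na_n^2$ increases from $1/4$ to $1/\pi$.

To prove i), let $M$ and $M'$ be the maxima of independent copies of the walk over $lT$ and $(h-l)T$ steps. Symmetry and Lévy's maximal inequality give

$$P(S_n\ge0\text{ for }lT\le n\le hT)\ge\tfrac12P(M>M')=\tfrac12\sum_{j<lT}a_ja_{hT-j}\ge lT\,a_{lT}a_{hT}\ge\frac\epsilon4.$$

The equality follows by viewing a walk of $hT$ steps forwards and backwards from time $(h-l)T$.

For ii) we need three lemmas. Let

$$R(x)=\sum_{n\ge0}P(\mathcal L_n,\,S_n\le x)$$

be the expected number of ladder heights at most $x$. This function is zero for $x<0$. On $[0,\infty)$ it is finite, continuous, nondecreasing, unbounded and subadditive, with $R(0)=1$. Lemma 1 collects standard estimates. Its first identity underlies the random walk conditioned to stay nonnegative (Bertoin & Doney, 1994).

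**Lemma 1:** Let $x\ge0$ and $y,r>0$, and let $d\ge0$ be an integer.

a) $ER(x+X)=R(x)$ and $ER(X-y)=P(H>y)$.

b) $P(x+S_i\ge0\text{ for all }i\le d)\ge a_dR(x)/(1+a_dR(x))$.

c) From any starting point, the expected time to leave an interval of length $y$ is at most $R(y)^2$.

d) $P(R(|X|)>r)\le8/r^2$.

**Proof of Lemma 1:** a) By symmetry, $ER(z+X)=\sum_nP(\mathcal L_n,S_{n+1}\le z)$ for all real $z$. For $z=x$, splitting according to whether $\mathcal L_{n+1}$ holds gives $(R(x)-1)+1$. For $z=-y$, the sum is the probability that the first negative value of the walk is at most $-y$.

b) By symmetry the probability equals $q=P(\max_{i\le d}S_i\le x)$. Decomposing at the last ladder time up to $d$ gives

$$q=\sum_{n\le d}P(\mathcal L_n,S_n\le x)\,a_{d-n}\ge a_d\sum_{n\le d}P(\mathcal L_n,S_n\le x).$$

Ladder heights at most $x$ can occur after time $d$ only on the event defining $q$. Restarting at the first of them shows that their expected number is at most $qR(x)$. Thus $q\ge a_dR(x)(1-q)$.

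c) The expected time is at most the sum over $n$ of the probability that $S_0,\dots,S_n$ has range at most $y$. Splitting at the minimum bounds this by

$$\sum_{i,j\ge0}P(\mathcal L_i,S_i\le y)\,P(\mathcal L_j,S_j\le y)=R(y)^2.$$

d) One ladder increment larger than $y$ carries the height beyond $y$, so $R(y)\le1/P(H>y)$. By a), $P(H>y)\ge R(y)P(X\ge2y)$. Hence $P(|X|\ge2y)\le2/R(y)^2\le8/R(2y)^2$. For $r>1$, choose $y$ with $R(2y)=r$. For $r\le1$ the claim is trivial. ∎

The score described in Section 3 is

$$\Theta_m(x)=E[R(x+S_m);\,\mathcal L_m],\qquad\text{so that }\Theta_0=R.$$

**Lemma 2:** a) $\Theta_m(0)=1$, and $E\Theta_m(x+X)\ge\max\{\Theta_m(x),\Theta_{m+1}(x)\}$ for all real $x$.

b) For $y>0$, we have $\Theta_m(y)\le1+a_mR(y)$ and $\Theta_m(-y)\le4/(\pi a_mR(y))$.

**Proof of Lemma 2:** a) Iterating Lemma 1a gives $\Theta_m(0)=R(0)=1$. Next,

$$E\Theta_m(x+X)=E[R(x+S_{m+1});\,\mathcal L_m].$$

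This is at least $\Theta_m(x)$ because $ER(z+X)\ge R(z)$ for every $z$. It is at least $\Theta_{m+1}(x)$ because $\mathcal L_{m+1}\subset\mathcal L_m$.

b) The first bound follows from subadditivity and a). For the second, note that $R(S_{j+1}-y)>0$ forces $S_{j+1}>0$. With $H$ independent of the walk, Lemma 1a gives

$$\Theta_{j+1}(-y)-\Theta_j(-y)=P(\mathcal L_j,\ S_j<y<S_j+H).$$

This is the probability that $j$ is the last ladder time with height below $y$. Summing over $j<m$, we find that $\Theta_m(-y)$ is the probability that the first ladder time at or after $m$ has height above $y$.

The expected number of ladder increments needed to reach that time is $\sum_{j<m}a_j=2ma_m$. Truncate each increment at $y$. Wald's identity and Markov's inequality give

$$\Theta_m(-y)\le2ma_m\,E\min(H,y)/y.$$

The truncated increments up to the first height above $y$ sum to at most $2y$, so Wald's identity also gives $R(y)E\min(H,y)\le2y$. Therefore $\Theta_m(-y)\le4ma_m/R(y)$, and $ma_m^2\le1/\pi$ completes the proof. ∎

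We now bring in the policy. Set $m_0=lT$ and

$$m_n=l(T-t)+\min(l,\,N_t-n)\qquad\text{for }N_{t-1}<n\le N_t.$$

This counter falls by 0 or 1 at each draw and first reaches zero at $N$. Its next value is known before the next payoff is seen. Moreover,

$$N-n\le hm_n/l.\tag{2}$$

By Lemma 2a, $\Theta_{m_n}(S_n)$ is a submartingale up to time $N$. It is integrable by Lemma 1d. Fix $K\ge2$, and let $\rho$ be the first $n$ such that $a_{m_n}R(|S_n|)>K$ or $n=N$. The point of the next lemma is that its bound does not depend on $T$.

**Lemma 3:** There is an absolute constant $C_1$ such that $E\sum_{n<\rho}a_{m_n}^2\le C_1K^4\log K$.

**Proof of Lemma 3:** Put $L=16K$ and divide time into stages, the first starting at 0. A stage that starts with $a_{m_n}=a$ ends, and the next starts, when $a_{m_n}\ge La$ for the first time. Consider a stage starting at $\sigma<\rho$ with counter value $m$ and $a=a_m$. Condition on the history up to $\sigma$.

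*The contribution of one stage.* For each integer $0\le j\le\log_2L$, consider the consecutive times $n<\rho$ with $2^ja\le a_{m_n}<2^{j+1}a$. At these times the walk lies in the interval $\{x:R(|x|)\le K/(2^ja)\}$. By Lemma 1c and subadditivity, their expected number is at most $4K^2/(2^ja)^2$. Each contributes at most $4(2^ja)^2$. The expected contribution of the stage is thus at most $16K^2(1+\log_2L)$.

*The chance that this is the last stage to start before $\rho$.* If $La>1$, there is no further stage. Otherwise let the next one start at $\sigma'$, with counter value $m'$. Since $m'a_{m'}^2\le ma^2$, we have $m'\le m/L^2$, and so $\sigma'-\sigma\ge m/2$.

Let $y$ and $y'$ be the largest solutions of $R(y)=K/a$ and $R(y')=K/(La)$. The event $\rho>\sigma'$ requires

$$|S_n|\le y\ \text{ for }\sigma\le n\le\sigma',\qquad\text{and}\qquad|S_{\sigma'}|\le y'.\tag{3}$$

Let $\zeta$ be the first time from $\sigma$ onwards with $|S_\zeta|>2y'$. By Lemma 1c,

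$$E(\zeta-\sigma)\le16R(y')^2=\frac1{16a^2}\le\frac m4.$$

So $\zeta\le\sigma+m/2\le\sigma'$ with probability at least $1/2$.

Choose an integer $d\ge1$ such that $s=R(y')/\sqrt d$ lies between $1/(64L^2)$ and $1/(32L^2)$. Condition on the history up to $\zeta$, and consider the times $\zeta,\dots,\zeta+d$. Since $a_dR(y')\ge s/2$, Lemma 1b shows that the walk avoids $[-y',y']$ at all these times with probability at least $s/4$. By Lemma 1c, it stays in $[-y,y]$ at all these times with probability at most $R(2y)^2/d\le4L^2s^2\le s/8$.

With probability at least $s/8$, therefore, the walk avoids the small interval and visits the outside of the large one. If also $\zeta\le\sigma'$, then (3) fails: its second condition fails if $\sigma'\le\zeta+d$, and its first fails otherwise. Hence $P(\rho\le\sigma')\ge1/(1024L^2)$.

The expected number of stages starting before $\rho$ is thus at most $1024L^2$. Multiplying by the bound for one stage proves the lemma. ∎

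To finish the proof of ii), put $Y=a_{m_\rho}R(S_\rho)$. If $\rho=N$, then $\Theta_{m_\rho}(S_\rho)=Y$. Otherwise Lemma 2b bounds $\Theta_{m_\rho}(S_\rho)$ by $(1+1/K)Y$ when $S_\rho>0$, and by $4/(\pi K)$ when $S_\rho<0$. Optional stopping gives $1\le(1+1/K)EY+4/(\pi K)$, so

$$EY\ge1-3/K.\tag{4}$$

Next we bound the tail of $Y$. We have $\rho\ge1$, and on $\{\rho=n+1\}$,

$$Y\le2K+2a_{m_n}R(|X_{n+1}|).$$

For $r\ge4K$, Lemma 1d therefore gives $P(Y>r)\le128r^{-2}E\sum_{n<\rho}a_{m_n}^2$. By Lemma 3, $P(Y>r)\le D/r^2$ for all $r>0$, where $D=C_2K^4\log K$ and $C_2$ is absolute. Integrating,

$$E\min(\epsilon Y,\epsilon^2Y^2)\le\epsilon^2\big(1+D+2D\log(1/\epsilon)\big).\tag{5}$$

By (2), at most $d=\lfloor hm_\rho/l\rfloor$ draws remain at time $\rho$. Since $na_n^2$ increases, $a_d\ge\epsilon a_{m_\rho}$. Applying Lemma 1b at time $\rho$ gives

$$P(S_N\ge0)\ge E\frac{\epsilon Y}{1+\epsilon Y}\ge\epsilon EY-E\min(\epsilon Y,\epsilon^2Y^2).$$

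Take $K=2\epsilon^{-1/5}$. By (4) and (5), the right side is at least $\epsilon\big(1-C_3\epsilon^{1/5}\log^2(e/\epsilon)\big)$ for an absolute $C_3$. As $2/11<1/5$, this proves ii). ∎

**Proof of Theorem 2:** We transfer the arcsine law from draws to periods, as Keilson and Wellner (1978) did for time-changed Brownian motion. Let $A_n$ count the indices $1\le i\le n$ with $S_i>0$, and let $J_n$ count those with $S_{i-1}S_i\le0$.

For a nondegenerate walk, $|S_n|\to\infty$ in probability. Hence $P(|S_{n-1}|\le|X_n|)\to0$ and $EJ_n=o(n)$. Also $P(S_n>0)\to1/2$. By Spitzer (1956), this implies that $A_n/n$ converges in law to a variable $\beta$ with density $1/(\pi\sqrt{x(1-x)})$ on $(0,1)$.

Let $T^+$ and $T^-$ count the periods $t\le T$ with $S_{N_t}>0$ and $S_{N_t}<0$. Unless period $t+1$ contains an index counted by $J$, all its partial sums have the strict sign of $S_{N_t}$. Thus, for $n=N_{T+1}$,

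$$|A_n-hT^+|,\quad|n-A_n-lT^-|,\quad T-T^+-T^-\ \le\ h(1+J_n).\tag{6}$$

The right side is $o(T)$ in probability, since $n\le h(T+1)$.

Fix $y\in(0,1)$ and $\delta>0$. Put $c_+=h(1-y)T$, $c_-=lyT$ and $j=\lfloor c_++c_-\rfloor$. Outside an event of vanishing probability, $T^-\ge(y+\delta)T$ implies $A_n<c_+$ and $n-A_n>c_-$. Both $A_i$ and $i-A_i$ are nondecreasing, so this implies $A_j<c_+$. Likewise, $T^-\le(y-\delta)T$ implies $A_j>c_+-1$.

It follows that $T^-/T$ converges in law to a variable $Z$ with $P(Z>y)=P\big(\beta<c_+/(c_++c_-)\big)$, namely

$$Z=\frac{h(1-\beta)}{h(1-\beta)+l\beta}.$$

Since $\beta/(1-\beta)$ is distributed as the square of a standard Cauchy variable,

$$EZ=\int_{-\infty}^\infty\frac{dx}{\pi(1+x^2)(1+\epsilon^2x^2)}=\frac1{1+\epsilon}=p.\tag{7}$$

As $T^-/T$ is bounded, its expectation tends to $p$. ∎

**Proof of Theorem 3:** Embed the walk in a symmetric stable process $S(r)$, $r\ge0$, and write $M(r)=\sup_{s\le r}S(s)$. We use three published results.

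- The fraction of $[0,r]$ on which $S$ is positive has the law of $\beta$ (Bertoin, 1996, Chapter VI).
- There is a positive measure $\mathcal U$, the ladder renewal measure, such that $P(M(e)\in dy)=\sqrt q\int e^{-qs}\,\mathcal U(ds,dy)$ for an independent exponential time $e$ of any rate $q>0$ (same chapter).
- For $c,d>0$, the quantile $\inf\{z:\int_0^{c+d}1\{S(s)\le z\}\,ds>c\}$ has the law of $M(c)-M'(d)$, where $M'$ is an independent copy of $M$ (Dassios, 1996, together with symmetry).

Fix a starting point $x$. Let $\Gamma(r)$ start at 0 and grow at rate $1/h$ while $x+S(r)>0$, and at rate $1/l$ otherwise. This is calendar time under a continuous version of the threshold policy. Define

$$V(t,x)=P\big(x+S(\Gamma^{-1}(t))\le0\big).$$

*Monotonicity.* Let $e_+$ and $e_-$ be independent exponential times with rates $\lambda/h$ and $\lambda/l$. Stopping at rate $\lambda$ in calendar time amounts to stopping when $x+S$ has spent time $e_+$ above zero or time $e_-$ at or below zero. The latter comes first when more than $e_-$ of the interval $[0,e_++e_-]$ is spent at or below zero. Ties have probability zero. The quantile identity gives

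$$\int_0^\infty\lambda e^{-\lambda t}V(t,x)\,dt=P\big(x+M(e_-)-M'(e_+)\le0\big).$$

For $x<x'$ we obtain

$$\int_0^\infty e^{-\lambda t}\big(V(t,x)-V(t,x')\big)dt=\frac1{\sqrt{hl}}\iint e^{-\lambda(s/l+s'/h)}\,1\{x\le y'-y<x'\}\,\mathcal U(ds,dy)\,\mathcal U(ds',dy').$$

The right side is the Laplace transform of a positive measure. By uniqueness, $V(t,x)\ge V(t,x')$ for almost every $t$.

Stability gives $V(ct,x)=V(t,c^{-1/\alpha}x)$. By Fubini's theorem, for almost every pair $t<t'$, we have $V(t,x)\le V(t',x)$ if $x>0$, and the reverse inequality if $x<0$. Scaling also shows that $V(t,0)$ is constant for $t>0$. By the arcsine law and (7), this constant is $P\big((1-\beta)e_+>\beta e_-\big)=EZ=p$.

For $\eta>0$ and $t\ge-\eta$, define

$$W(t,x)=\frac1\eta\int_\eta^{2\eta}V(t+s,x)\,ds.$$

As a function of $t$, this is nondecreasing if $x>0$, nonincreasing if $x\le0$, and Lipschitz with constant $1/\eta$. Also $W(t,0)=p$.

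*Comparison with any sample size.* For $t\ge0$ and $r\le l\eta$, the Markov property gives

$$W(t,x)=EW\big(t-\Gamma(r),\,x+S(r)\big).$$

Let $n\in[l,h]$, and replace $\Gamma(r)$ by $r/n$. If $x+S$ stays positive on $[0,r]$, then $\Gamma(r)=r/h\le r/n$. If it stays nonpositive, then $\Gamma(r)=r/l\ge r/n$. In both cases the replacement cannot increase $W$. If the path changes sides, the increase is at most $r/(l\eta)$.

Now take $t\ge1$, divide $[0,n]$ into intervals of equal length $r$, and iterate. This gives

$$EW(t-1,x+S(n))\le W(t,x)+\frac1{l\eta}\int_0^nP(x+S\text{ changes sides in the interval containing }s)\,ds.$$

At each fixed $s>0$, the path $x+S$ is almost surely continuous and nonzero. The integral therefore vanishes as $r\to0$.

Applying the resulting inequality in each period gives $EW(0,S_N)\le W(T,0)=p$ for any policy. By right continuity of the paths, $W(0,x)\to1$ as $\eta\to0$ for each $x<0$. Fatou's lemma yields $P(S_N<0)\le p$. ∎

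**Derivation of equation 1:** Define $A_n$, $J_n$ and $T^\pm$ with $z_n$ in place of $S_n$. The bounds (6) still hold. The sequence $z_n$ is an ergodic Gaussian autoregression with lag-one correlation $1-w$ in equilibrium. Almost surely, therefore, $A_n/n\to1/2$ and $J_n/n\to\pi^{-1}\arccos(1-w)=O(\sqrt w)$. By (6), both $hT^+/n$ and $lT^-/n$ are eventually $1/2+O(\sqrt w)$, and $(T-T^+-T^-)/n$ is eventually $O(\sqrt w)$. This gives (1).

**Proof of Theorem 4:** The bound is trivial for a point-mass prior, so let the prior $\nu$ be nondegenerate. Normalize $\mu$ to 0 and the noise variance to 1. The policy cancels from the likelihood, so $b_T$ has the sign of

$$\int u\sinh(uS_N)\,e^{-u^2N/2}\,\nu(du),$$

which is the sign of $S_N$. It suffices to prove $P(S_N<0)\le p$ conditionally on $|u|=c$, for each $c\ge0$.

Under this conditioning, the walk embeds in a Brownian motion whose drift is $\pm c$ with equal probabilities. This process is a diffusion, symmetric under reflection. Started from $y$, its density up to time $s$ relative to Brownian motion is $e^{-c^2s/2}\cosh(cS(s))/\cosh(cy)$.

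Let $\tau$ be its hitting time of zero, and put $G(s,y)=P_y(\tau>s)$. For $y>0$, the law of $\tau$ has an atom $\tanh(cy)$ at infinity and density

$$g(s)=\frac{y\,e^{-y^2/2s-c^2s/2}}{\sqrt{2\pi s^3}\,\cosh(cy)}.$$

Integration by parts gives

$$\int_s^\infty r^{-3/2}e^{-c^2r/2}\,dr\ge2s^{-1/2}e^{-c^2s/2}-c\sqrt{2\pi}.$$

Since $\sinh(cy)\ge cy$, it follows that

$$G(s,y)\ge\frac{y\,e^{-y^2/2s}}{\cosh(cy)}\Big(c+\frac1{\sqrt{2\pi}}\int_s^\infty r^{-3/2}e^{-c^2r/2}\,dr\Big)\ge2s\,g(s).$$

Thus $\sqrt s\,G(s,y)$ is nondecreasing in $s$. Define

$$F_t(x)=\begin{cases}-p\,G(ht,x),&x\ge0,\\(1-p)\,G(lt,-x),&x<0.\end{cases}$$

Because $(1-p)/p=\sqrt{l/h}$, we have $F_t(y)+F_t(-y)\le0$ for all $y$ and all $t\ge0$.

Consider $E_xF_t(S(n))$ with $n\in[l,h]$. Paths that hit zero by time $n$ have a symmetric endpoint, so they contribute at most zero. The other paths contribute $-pG(n+ht,x)$ if $x\ge0$, and $(1-p)G(n+lt,-x)$ if $x<0$. Both are at most $F_{t+1}(x)$, since $G$ decreases in time. Iterating over the periods,

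$$P(S_N<0)-p\le EF_0(S_N)\le F_T(0)=0.$$

For sharpness, fix $\delta>0$. By Theorem 2 there is a $T$ for which the threshold policy gives $P(S_N<0)>p-\delta$ when $u=0$. As the noise variance grows, the joint law of the first $hT$ standardized payoffs converges in total variation to their law under $u=0$. The policy and the final event depend only on the signs of partial sums, so the probabilities converge too. ∎

**Proof of Theorem 5:** Choose $\delta\in(0,1/12)$ with $(1-6\delta)(1-12\delta)^{k+h}>1-\eta$. Let $1,\theta_1,\theta_2,\theta_3$ be linearly independent over the rationals.

The prior puts mass $1/2-3\delta$ on each of $\pm1$, and mass $\delta$ on each of $\pm\theta_j$. The noise equals 0 with probability $1-12\delta$, and each of $\pm(1-\theta_j)$ with probability $j\delta$. With probability above $1-\eta$, the first $k+h$ payoffs are all $1$ or all $-1$.

A payoff of 1 can arise only from $u\in\{1,\theta_1,\theta_2,\theta_3\}$. After $n$ such payoffs, the posterior mean has the sign of

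$$\big(\tfrac12-3\delta\big)(1-12\delta)^n+\delta\sum_{j=1}^3\theta_j(j\delta)^n.\tag{8}$$

After $n$ payoffs of $-1$, it has the opposite sign.

The matrix with entries $(j\delta)^n$, for $n\in\{k,k+l,k+h\}$ and $j\in\{1,2,3\}$, is invertible. Indeed, by Descartes' rule of signs, a nonzero polynomial with at most three terms has at most two positive roots. Every sign pattern of (8) at these three values of $n$ therefore occurs on a nonempty open set of $(\theta_1,\theta_2,\theta_3)$. Each such set contains a triple with the required independence.

With the pattern $(+,+,-)$, learners who see only ones draw $h$ more and end below zero. Those who see only minus ones draw $l$ more and also end below zero. With the pattern $(+,-,+)$, both groups end above zero. ∎
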